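# On the shape of the domain and the convergence of the conjugate gradient method for anisotropic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method, with the Laplacian as preconditioner and zero initial guess, is studied in Sobolev space for the Dirichlet problem $-u_{xx}-\varepsilon u_{yy}=f$ in a plane domain. The rate that holds uniformly in $\varepsilon$ is shown to depend on how the boundary meets the horizontal lines. An explicit exponent $\gamma$ is given for a class of bounded domains that includes Lipschitz polygons and domains with analytic boundary. If $\gamma$ is finite, the energy error after $k$ steps, maximized over $\varepsilon$, is $O(k^{-\gamma})$ for every smooth $f$, and it is $k^{-\gamma+o(1)}$ for almost every smooth $f$ in the sense of prevalence. If $\gamma$ is infinite, the error decays faster than any power, and it is $O(e^{-c\sqrt k})$ when the boundary and $f$ are analytic. On the disc the power $\sqrt k$ cannot be improved.

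## 1 Introduction

The error of the conjugate gradient method (CGM) often decreases like a power of the number of steps before the linear rate takes over. Axelsson and Karátson [4], following [3], estimated this sublinear phase in Hilbert space by condition numbers relative to the initial error. One of their examples is the problem

$$-u_{xx}-\varepsilon u_{yy}=f\ \text{ in }\Omega\subset\mathbb R^2,\qquad u=0\ \text{ on }\partial\Omega\qquad(0<\varepsilon<1),\tag{1}$$

preconditioned by the Laplacian. The standard condition number is $1/\varepsilon$, so the linear estimate is lost as $\varepsilon\to0$.

We ask what rate holds for (1) uniformly in $\varepsilon$ when $f$ is smooth. The spectrum does not decide this, since it is $[\varepsilon,1]$ on every domain ([13], see [9] for variable coefficients). The abstract theory [4, 12, 14] gives power rates once the spectral measure of the initial error is known near $0$. It does not determine that measure. Moreover, its rates are sharp only in the worst case over all operators, and the CGM can be much faster for a particular one [14].

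We show that the answer is given by the shape of $\Omega$. To each piecewise smooth domain satisfying a finite contact condition (Definition 1) we attach an exponent $\gamma$, read off from the corners and horizontal tangents of its boundary. For example:

| Domain | $\gamma$ |
|---|---|
| square with horizontal sides, annulus | $1/2$ |
| $x^4+y^4<1$ | $7/6$ |
| square in any other position | $3/2$ |
| disc | $\infty$ |

The initial guess is always zero. For finite $\gamma$, the uniform rate is $O(k^{-\gamma})$, and the exponent is exact for almost every smooth $f$ (Theorem 1). For infinite $\gamma$, the rate is faster than any power, and it is $O(e^{-c\sqrt k})$ for analytic boundary and data (Theorem 2). The order $\sqrt k$ is attained on the disc (Theorem 3).

For $\varepsilon=0$ the preconditioned operator is the Poincaré operator of internal waves [1, 13]. Colin de Verdière and Li [7] bounded its spectral measures near certain interior points of the spectrum by iterating a right inverse on smooth functions. We use the same device in Theorem 2, at the end point $0$. The limit of the solutions of (1) has been studied as a singular perturbation and as a thin domain problem, see e.g. [5, 6, 8]. We know of no earlier result that relates the uniform rate of the CGM for (1) to the boundary.

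## 2 The rate of convergence in terms of the spectral measure

We write $\|\cdot\|$ for the $L^2$ norm and $\pi_k^1$ for the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. Functions satisfying the boundary condition are extended by zero. We fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**(a) The preconditioned problem**

Let $V=H_0^1(\Omega)$ with $\langle v,z\rangle_V=\int\nabla v\cdot\nabla z$, and define $B$ by $\langle Bv,z\rangle_V=\int v_xz_x$. The preconditioned form of (1) is

$$B_\varepsilon u_\varepsilon=g,\qquad B_\varepsilon=\varepsilon I+(1-\varepsilon)B,\qquad g=(-\Delta)^{-1}f.$$

The energy norm is given by $\|v\|_\varepsilon^2=\|v_x\|^2+\varepsilon\|v_y\|^2$. The error of the CGM after $k$ steps, and its uniform bound, are

$$E_k(f,\varepsilon)=\min_{P\in\pi_k^1}\|P(B_\varepsilon)u_\varepsilon\|_\varepsilon,\qquad E_k(f)=\sup_{0<\varepsilon<1}E_k(f,\varepsilon).$$

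Since $B_\varepsilon$ has norm $1$, the estimate of [4] reads, for $s=1/2,1,3/2,\dots$,

$$\frac{E_k(f,\varepsilon)}{E_0(f,\varepsilon)}\le\Big(\frac s{k+s}\Big)^{2s}\kappa_{-s}(\varepsilon),\qquad \kappa_{-s}(\varepsilon)=\frac{\|B_\varepsilon^{-s}u_\varepsilon\|_\varepsilon}{\|u_\varepsilon\|_\varepsilon}.\tag{2}$$

**(b) The exponent of a domain**

**Definition 1** A bounded Lipschitz domain $\Omega$ is *admissible* if:

(i) its boundary consists of finitely many regular $C^\infty$ arcs or closed curves, where the arcs meet at corners of angle different from $\pi$;

(ii) each of these is either a horizontal segment, or has non-horizontal tangents at its end points (if any) and contact of finite order with each of its horizontal tangents.

The *critical points* are the corners, which are given *order* $1$, and the isolated points of horizontal tangency. Such a point has order $m\ge2$ if, after translation, the boundary is $y=ax^m+O(x^{m+1})$ with $a\ne0$. The ordinates of the finitely many critical points are the *critical levels*.

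A *chord* is a component of a horizontal section of $\Omega$. Between critical levels the chords form finitely many smooth families $l(y)<x<r(y)$. Suppose that $y=0$ is a critical level and that an end of the chords tends to a point of order $m$, where $m=1$ for a non-critical point. Solving the equation of the arc for $x$, we obtain on that side of the level

$$l(y)=\varphi(|y|^{1/m}),\qquad |l^{(j)}(y)|\le C|y|^{1/m-j}\quad(j=1,2),\tag{3}$$

and likewise for $r$. Here $\varphi$ is smooth up to $0$. If $m\ge2$, the whole arc is locally $x=\varphi(t)$, $y=\pm t^m$, with $\varphi'(0)\ne0$.

**Definition 2** An admissible domain is *simple* if

$$\Omega=\{(x,y):\ y_-<y<y_+,\ l(y)<x<r(y)\},$$

where $l,r$ are continuous on $[y_-,y_+]$, $l<r$ inside this interval, and $l=r$ at both ends. The lowest and highest points of $\overline\Omega$ are then called *tips*, and their order is $1$ or even. The other critical points are called *lateral*, and their order is odd.

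The *exponent* $\gamma$ of a simple domain is the least of the numbers

$$\frac12+\frac1m\ \ \text{(lateral points of order }m),\qquad \frac12+\frac2{m-1}\ \ \text{(tips of order }m\ge4),$$

and $\gamma=\infty$ if there are no such points. For an admissible domain that is not simple, $\gamma=1/2$.

A finite exponent therefore lies in $[1/2,3/2]$.

**Lemma 1** *If $\Omega$ is admissible and not simple, then some point of $\partial\Omega$ is the centre of an open upper or lower half-disc contained in $\Omega$.*

**Proof.** Suppose there is no such point. Then $\partial\Omega$ contains no horizontal segment. Further, $y|_{\partial\Omega}$ has no local extremum at an end of a chord. Indeed, at a strict minimum, say, a small closed lower half-disc with its centre removed would miss $\partial\Omega$ and meet the chord, so it would lie in $\Omega$.

Hence $\partial\Omega$ is a graph over the $y$-axis near both ends of each chord, and each chord belongs to a continuous family of chords. Take a maximal family, defined on $(y_-,y_+)$. By (3) it has limit segments at $y_\pm$. If one of these had positive length, its interior points would be centres of half-discs in $\Omega$, and thus would lie in $\Omega$. The segment would then be a chord, contrary to maximality. So both limits are points. The union of the family is open and relatively closed in $\Omega$, hence $\Omega$ is simple. □

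**(c) The limiting problem**

Let $\Omega$ be admissible and $f\in C^\infty(\overline\Omega)$. We denote by $u=Sf$ the function that solves $-u_{xx}=f$ on each chord and vanishes at its ends. The Hermite–Genocchi formula for divided differences gives $u=U(x,y,l(y),r(y))$, where

$$U(x,y,l,r)=(x-l)(r-x)\iint_{t_1,t_2\ge0,\ t_1+t_2\le1} f\big((1-t_1-t_2)x+t_1l+t_2r,\ y\big)\,dt_1dt_2.\tag{4}$$

Let $X\subset L^2(\Omega)$ be the completion of $V$ in the norm $\|v\|_X=\|v_x\|$. Let $d_0(y)$ be the distance from $y$ to the critical levels. By (3) and (4), $|u|+|u_x|+d_0|u_y|\le C\|f\|_{C^1}$. Hence $u^\sigma=(1-\chi(d_0/\sigma))u$ belongs to $V$, and

$$\|(u-u^\sigma)_x\|+\sigma\|u^\sigma_y\|\le C\sigma^{1/2}\|f\|_{C^1}.\tag{5}$$

In particular $u\in X$. Integration by parts on the chords gives $\langle u,v\rangle_X=\int fv$ for $v\in X$.

Let $T$ be the self-adjoint operator in $X$ associated with the closed form $\|v_y\|^2$ on $V$. Then $(I+T)^{-1}$ extends $B$ to $X$, and we keep the notation $B$ for it. It is injective, $0\le B\le I$, and

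$$Bu=g,\qquad \|v\|_V=\|B^{-1/2}v\|_X\quad(v\in V).$$

Let $\mu=\mu_f$ be the spectral measure of $B$ in $X$ with respect to $u$. It is carried by $(0,1]$.

**Proposition 1** *There holds*

$$E_k(f)^2=\lim_{\varepsilon\to0}E_k(f,\varepsilon)^2=\min_{P\in\pi_k^1}\int P^2\,d\mu.$$

**Proof.** Put $\lambda_\varepsilon=\varepsilon+(1-\varepsilon)\lambda$, so that $\lambda\le\lambda_\varepsilon\le1$. We have $u_\varepsilon=B_\varepsilon^{-1}Bu$, and $\|\cdot\|_\varepsilon^2$ is the form of $I+\varepsilon T=B_\varepsilon B^{-1}$. Hence, for any continuous function $P$ on $[\varepsilon,1]$,

$$\|P(B_\varepsilon)u_\varepsilon\|_\varepsilon^2=\int P(\lambda_\varepsilon)^2\,\frac\lambda{\lambda_\varepsilon}\,d\mu(\lambda).\tag{6}$$

The integral $\int P^2d\mu$ has a minimizer $P\in\pi_k^1$ with all its zeros in $(0,1]$. This is the $k$th orthogonal polynomial for $\lambda\,d\mu$ or, if the support of $\mu$ has at most $k$ points, the polynomial vanishing exactly there. Then

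$$P\Big(\frac{t-\varepsilon}{1-\varepsilon}\Big)\Big/P\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)$$

belongs to $\pi_k^1$ as a function of $t$, and its denominator is at least $1$. By (6), $E_k(f,\varepsilon)^2\le\int P^2d\mu$.

If this integral is positive, then the support of $\mu$ has more than $k$ points. The quadratic forms (6) on polynomials of degree at most $k$ then converge, as $\varepsilon\to0$, to a positive definite form. Hence their minima over $\pi_k^1$ converge too. □

By (6), $E_0(f,\varepsilon)$ lies between $\|g\|_V$ and $\|u\|_X$, so absolute and relative errors have the same rates.

We shall use the Fejér polynomial $F_n\in\pi_{n-1}^1$, defined by

$$F_n(\sin^2\vartheta)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta},\qquad\text{so that}\quad 0\le F_n(\lambda)\le\min\Big(1,\frac1{n^2\lambda}\Big)\ \text{ on }(0,1].\tag{7}$$

## 3 The sublinear phase for a finite exponent

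Following [10], a Borel set $\mathcal G\subset C^\infty(\overline\Omega)$ is called *prevalent* if there is a random function $\xi$, with values in a compact set, such that for each $f_0\in C^\infty(\overline\Omega)$ we have $f_0+\xi\in\mathcal G$ almost surely. Prevalent sets are dense, and in finite dimensions they are the sets of full measure.

**Theorem 1** *Let $\Omega$ be admissible with $\gamma<\infty$.*

*(1) There is $C=C(\Omega)$ such that*

$$E_k(f)\le C\|f\|_{C^2(\overline\Omega)}\,k^{-\gamma}\qquad(k\ge1,\ f\in C^\infty(\overline\Omega)).$$

*(2) For each $f$ in a prevalent subset of $C^\infty(\overline\Omega)$ there is $C_f$ such that, for all large $k$,*

$$E_k(f)\ge k^{-\gamma}\exp\big(-C_f\sqrt{\log k\,\log\log k}\,\big).$$

*For these $f$ we therefore have $\log E_k(f)/\log k\to-\gamma$.*

### 3.1 The upper estimate

**Proposition 2** *If $\gamma<\infty$, then $\mu_f((0,t])\le C\|f\|_{C^2}^2\,t^\gamma$ for all $t>0$.*

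**Proof.** Let $\|f\|_{C^2}\le1$, and let $\Pi_\sigma$ be the spectral projection of $B$ for $(0,\sigma^2]$. It suffices to prove $\|\Pi_\sigma u\|_X\le C\sigma^\gamma$ for small $\sigma$. As in real interpolation, we split $u$ into rough and smooth parts and use

$$\|\Pi_\sigma v\|_X\le\|v_x\|,\qquad \|\Pi_\sigma v\|_X\le2\sigma\|v_y\|,\qquad \|\Pi_\sigma v\|_X\le2\sigma^2\|Tv\|_X.\tag{8}$$

These hold for $\sigma\le1/2$ and for $v$ in $X$, $V$ and $D(T)$, respectively. If $\Omega$ is not simple, then (5) and (8) give the assertion.

Let $\Omega$ be simple and put $w=r-l$. The Poincaré inequality on the chords gives $\|z/w\|\le\|z_x\|$ for $z\in X$. Integrating by parts against test functions, we see that if $v\in V$ and $wv_{yy}\in L^2(\Omega)$, then

$$v\in D(T),\qquad \|Tv\|_X\le\|wv_{yy}\|.\tag{9}$$

For each critical level choose a smooth cut-off $\theta(y)$ that equals $1$ near that level and has small support. After all the pieces $\theta u$ are subtracted from $u$, the remainder contributes $O(\sigma^2)$ by (8) and (9). We now estimate one piece $\theta u$, taking its level to be $y=0$.

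(i) *A tip of order $m$.* Let the tip be the origin and let $\Omega$ lie above it. By (3) and (4),

$$w+|u_x|\le Cy^{1/m},\qquad |\partial_y^ju|\le Cy^{2/m-j}\quad(j=0,1,2).$$

We apply the first bound in (8) to $\chi(y/h)\theta u$ and the third to $(1-\chi(y/h))\theta u$. For small $h$ this gives

$$\|\Pi_\sigma(\theta u)\|_X^2\le Ch^{1+3/m}+C\sigma^4\int_h^1y^{7/m-4}\,dy.$$

If $m\le2$, letting $h\to0$ gives the bound $C\sigma^4$. If $m\ge4$, the choice $h=\sigma^{m/(m-1)}$ gives $C\sigma^{1+4/(m-1)}$.

(ii) *A lateral level at which both ends of the chord have order $1$.* The function $v=\theta u$ is Lipschitz, and its second derivatives are bounded in $\Omega$ on each side of $y=0$. We integrate by parts on the two sides and use $\|z(\cdot,0)\|_{L^2(\mathbb R)}^2\le2\|z\|\,\|z_y\|$ and the Poincaré inequalities. This gives

$$\Big|\int v_yz_y\Big|\le C\big(\|z\|+\|z(\cdot,0)\|_{L^2(\mathbb R)}\big)\le C\|z_x\|^{1/2}\|z_y\|^{1/2}\qquad(z\in V).$$

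For $z=\Pi_\sigma v$ the left side equals $\|z_y\|^2$, and $\|z_x\|\le2\sigma\|z_y\|$. Hence $\|z_y\|\le C\sigma^{1/2}$ and $\|\Pi_\sigma v\|_X\le C\sigma^{3/2}$.

(iii) *A lateral level at which the larger order of the two ends is $m\ge3$.* Put $\alpha=1/m$, $l_0=l(0)$ and $r_0=r(0)$. Near this level, (3) and (4) give

$$|u_y|+|u_{xy}|\le C|y|^{\alpha-1}\quad\text{in }\Omega.\tag{10}$$

The zero extension of $u$ is continuous, so $|u(x,y)-u(x,0)|\le C|y|^\alpha$ for all $x$.

Let $\delta=C_0\sigma^\alpha$, with $C_0$ so large that $|l(y)-l_0|<\delta$ and $|r(y)-r_0|<\delta$ for $|y|\le2\sigma$. We modify $u$ in a layer $Z$ that narrows towards the ends of the chord. Define

$$d(x)=\max\{\delta,\ \min(|x-l_0|,|x-r_0|,1)\},\qquad Z=\{(x,y)\in\Omega:\ |y|\le2\sigma d(x)\},$$

$$\eta=\chi\Big(\frac y{\sigma d(x)}\Big),\qquad b(x)=u(x,0)\Big(1-\chi\Big(\frac{x-l_0}\delta\Big)\Big)\Big(1-\chi\Big(\frac{x-r_0}\delta\Big)\Big).$$

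For small $\sigma$, the function $v=(\theta-\eta)u+\eta b$ is Lipschitz and vanishes outside $\Omega$, so $v\in V$. We have $|\eta_x|+\sigma|\eta_y|\le C/d$ and

$$\theta u-v=\eta(u-b),\qquad v_y=(\theta-\eta)u_y+\theta'u-\eta_y(u-b).$$

On the part of $Z$ where $d\le2\delta$, we have $|u-b|\le C\delta$ and $|(u-b)_x|\le C$. On the part where $d>2\delta$, we have $b=u(\cdot,0)$, and the vertical segment to $(x,0)$ lies in $\Omega$. There both quantities are at most $C(\sigma d)^\alpha$ by (10). Thus

$$\frac{|u-b|}d+|(u-b)_x|\le C\big(\sigma^\alpha d^{\alpha-1}+\mathbf 1_{\{d\le2\delta\}}\big)\quad\text{on }Z.$$

The vertical sections of $Z$ have length at most $4\sigma d$. Also, $\theta-\eta=0$ for $|y|\le\sigma d$, and $\int_{\sigma d}^\infty y^{2\alpha-2}dy=C(\sigma d)^{2\alpha-1}$. Consequently

$$\|(\theta u-v)_x\|^2+\sigma^2\|v_y\|^2\le C\sigma^{1+2\alpha}\int d^{\,2\alpha-1}dx+C\sigma\delta^2+C\sigma^2\le C\sigma^{1+2\alpha}.$$

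Here the integral is taken over the projection of $\Omega$, and it is bounded because $-1<2\alpha-1<0$. By (8), $\|\Pi_\sigma(\theta u)\|_X\le C\sigma^{1/2+1/m}$.

By Definition 2, each contribution is $O(\sigma^\gamma)$. □

Summation over dyadic intervals now gives, for $p>\gamma$ and $R\ge1$,

$$\int_{\lambda>Rt}(t/\lambda)^p\,d\mu\le C\|f\|_{C^2}^2\,R^{\gamma-p}\,t^\gamma.\tag{11}$$

**Proof of Theorem 1 (1).** Take $P=F_{k+1}$ in Proposition 1. Apply (7), Proposition 2 and (11) with $t=(k+1)^{-2}$, $p=2$ and $R=1$. □

### 3.2 The lower estimate

We first show that Proposition 2 is sharp on every scale.

**Proposition 3** *Let $\gamma<\infty$. There is a continuous linear functional $\Lambda$ on $C(\overline\Omega)$, positive on strictly positive functions, with the following property. If $f\in C^\infty(\overline\Omega)$ and $\Lambda(f)\ne0$, then there are $R>1$ and $c>0$ such that*

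$$\mu_f([t/R,Rt])\ge c\,t^\gamma\quad\text{for all small }t>0.$$

**Proof.** Put $K_p(\sigma)^2=\int\min(1,\sigma^2/\lambda)^p\,d\mu$. It suffices to prove, for some $p>\gamma$, that

$$K_p(\sigma)\ge c\,\sigma^\gamma\quad\text{for small }\sigma.\tag{12}$$

Indeed, let $t=\sigma^2$. By Proposition 2 and (11), the part of the integral outside $[t/R,Rt]$ is at most $C(R^{-\gamma}+R^{\gamma-p})t^\gamma$, and we can take $R$ large.

Write $u=\Pi_\sigma u+v$. Then $v\in D(T)$, and

$$\|\Pi_\sigma u\|_X\le K_p(\sigma),\qquad \|v_y\|\le\sigma^{-1}K_1(\sigma),\qquad \|Tv\|_X\le\sigma^{-2}K_2(\sigma).$$

Integrating by parts in the term with $v$, we obtain

$$\Big|\int u\,\Phi_y\Big|\le\big(C\|\Phi_y\|+\sigma^{-1}\|\Phi\|\big)K_1(\sigma)\qquad(\Phi\in C_c^\infty(\mathbb R^2)).\tag{13}$$

For simple domains, the identity $\int v\,\Phi_{yy}=-\langle Tv,\Phi\rangle_X$ gives in the same way

$$\Big|\int u\,\Phi_{yy}\Big|\le\big(\|w\Phi_{yy}\|+\sigma^{-2}\|\Phi_x\|\big)K_2(\sigma)\qquad(\Phi\in C_c^\infty(\Omega)).\tag{14}$$

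In the three cases below we translate and reflect $\Omega$ as convenient.

(i) *$\Omega$ is not simple.* By Lemma 1 we may assume that $0\in\partial\Omega$ is the centre of a lower half-disc in $\Omega$. Put $\Lambda(f)=\lim_{y\to0-}u(0,y)$. This is given by (4) with $l<0<r$, so it is a functional of the required kind.

The zero extension of $u$ is uniformly Lipschitz in $x$. By the exterior cone property there are points $(O(y),y)\notin\Omega$ for small $y>0$. Hence $u(0,y)\to0$ as $y\to0+$.

Let $\Phi=\Phi_1(x)\chi(y/\sigma)$, where $\Phi_1\ge0$ has integral $1$ and support in $(-\delta,\delta)$. Then $\int u\Phi_y=\Lambda(f)+O(\delta)+o(1)$ as $\sigma\to0$. For a fixed small $\delta$, (13) gives $K_1(\sigma)\ge c\sigma^{1/2}$.

(ii) *$\gamma$ is attained at a lateral point of order $m$.* Let this point be the left end of the chord $(l_0,r_0)$ at level $0$. The right end has order at most $m$. Put $\alpha=1/m$. Let $\psi(y)=|y|$ if $m=1$, and $\psi(y)=\operatorname{sgn}(y)|y|^\alpha$ if $m\ge3$. Then

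$$l(y)=l_0+a\psi(y)+a'y+o(|y|^\alpha),\qquad r(y)=r_0+b\psi(y)+b'y+o(|y|^\alpha),$$

with $a\ne0$. Extend $f$ smoothly to the plane. Taylor's formula for (4) gives, locally uniformly in $x\in(l_0,r_0)$,

$$u(x,y)=u(x,0)+y\,q_0(x)+\psi(y)\,q(x)+o(|y|^\alpha),$$

where $q_0$ is smooth and $q=(aU_l+bU_r)(x,0,l_0,r_0)$. Differentiating the identity $U(l,y,l,r)=0$, we find $U_l=-U_x$ and $U_r=0$ at $x=l$. Hence $q(l_0)=-a\Lambda(f)$, where

$$\Lambda(f):=u_x(l_0+,0)=\int_{l_0}^{r_0}\frac{r_0-x}{r_0-l_0}\,f(x,0)\,dx.$$

If $\Lambda(f)\ne0$, we can choose $\Phi_1\in C_c^\infty(l_0,r_0)$ with $\int q\,\Phi_1\ne0$. Since $\psi$ is not affine, we can choose $\Phi_2\in C_c^\infty(\mathbb R)$ with $\int\psi\,\Phi_2''\ne0$.

For $\Phi=\Phi_1(x)\Phi_2(y/\sigma)$, the left side of (14) is at least $c\sigma^{\alpha-1}$, and the bracket is at most $C\sigma^{-3/2}$. Thus $K_2(\sigma)\ge c\sigma^{1/2+\alpha}$.

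(iii) *$\gamma$ is attained at a tip of order $m\ge4$.* Let the tip be the origin, with $\Omega$ above it. Put $\alpha=1/m$ and $\Lambda(f)=f(0,0)$. Both $r(y)$ and $-l(y)$ are asymptotic to $ay^\alpha$ for some $a>0$. By (4),

$$h^{-2\alpha}u(h^\alpha x,hy)\to\tfrac12\Lambda(f)\,(a^2y^{2\alpha}-x^2)\qquad(h\to0),$$

locally uniformly in the region $y>0$, $|x|<ay^\alpha$.

Take a nonzero test function $\Phi_0\ge0$ in this region, and put $\Phi=\Phi_0(x/h^\alpha,y/h)$ and $\sigma=h^{1-\alpha}$. Since $(y^{2\alpha})''<0$, the left side of (14) is at least $ch^{3\alpha-1}$. The bracket is at most $Ch^{(3\alpha-3)/2}$. Thus $K_2(\sigma)\ge ch^{(1+3\alpha)/2}=c\sigma^{1/2+2/(m-1)}$. □

**Corollary 1** *Let $\gamma<\infty$ and $s>0$, and let $f\in C^\infty(\overline\Omega)$ be strictly positive. Then $\kappa_{-s}(\varepsilon)$ is bounded as $\varepsilon\to0$ if and only if $2s<\gamma$.*

**Proof.** By (6) and monotone convergence, $\|B_\varepsilon^{-s}u_\varepsilon\|_\varepsilon^2\to\int\lambda^{-2s}d\mu$. By Propositions 2 and 3, this integral is finite exactly when $2s<\gamma$. □

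**Remark 1** In [4, Example 2(a)] the generalized condition numbers are said to stay bounded because $B_\varepsilon$ does. This requires a condition on the initial error. For the zero initial guess and positive $f$, Corollary 1 shows that (2) gives no uniform rate when $\gamma\le1$.

Proposition 3 alone does not bound the CGM from below, because the optimal polynomial may crowd its zeros near $0$. The next lemma shows that it can do so only by becoming very large elsewhere. The proof is the classical maximal term argument for power series.

**Lemma 2** *For each $R>1$ there is $C$ with the following property. If $k\ge1$, $L\ge1$, $P\in\pi_k^1$ and $|P|\le e^L$ on $[0,1]$, then $|P|\ge1/2$ on $[t/R,Rt]$ for some $t$ with*

$$k^{-2}e^{-C\sqrt L}\le t\le k^{-2}.$$

**Proof.** Write $P(z/k^2)=\sum q_iz^i$, so that $q_0=1$. Markov's inequality states that $\max|P'|\le2k^2\max|P|$ on $[0,1]$. Iterating it gives $|q_i|\le2^ie^L/i!\le e^{2L}$.

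The function $h(s)=\max_i(\log|q_i|-is)$ is convex and nonnegative. For $s\ge\sqrt L$, only indices $i\le2\sqrt L$ can attain the maximum, and each does so on an interval. Hence there is $s_0\in[\sqrt L,C\sqrt L]$ such that a single index $n$ attains the maximum throughout $|s-s_0|\le\log(5R)$.

Let $|s-s_0|\le\log R$. Comparing the terms at $s\pm\log5$, we get $|q_i|e^{-is}\le5^{-|i-n|}e^{h(s)}$. Since $\sum_{i\ne n}5^{-|i-n|}\le1/2$, it follows that

$$|P(e^{-s}/k^2)|\ge\tfrac12e^{h(s)}\ge\tfrac12.$$

We take $t=e^{-s_0}/k^2$. □

Large values of the optimal polynomial are excluded if $\mu_f$ gives enough mass to every interval. Let $\mathcal I_j$ be the family of the $2^j$ closed dyadic subintervals of $[0,1]$ of length $2^{-j}$.

**Lemma 3** *The set $\mathcal G$ of all $f\in C^\infty(\overline\Omega)$ such that $\Lambda(f)\ne0$ and*

$$\mu_f(J)^{1/2}\ge4^{-j}/j!\qquad\text{for all large }j\text{ and all }J\in\mathcal I_j\tag{15}$$

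*is prevalent.*

**Proof.** We use the standard oscillating test functions which show that the spectrum of $B$ is $[0,1]$. Fix $0\ne\Phi\in C_c^\infty(\Omega)$. For $J\in\mathcal I_j$ with midpoint $\lambda_J$, put

$$\vartheta=\sqrt{\lambda_J}\,x+\sqrt{1-\lambda_J}\,y,\qquad N=N_02^j,\qquad v=\Phi\cos N\vartheta,\qquad f_J=-\Delta v.$$

The terms of order $N^2$ cancel in $-v_{xx}+\lambda_J\Delta v$. What remains is $N\Phi_1\sin N\vartheta+\Phi_2\cos N\vartheta$, with $\Phi_1,\Phi_2$ uniformly bounded in $C^1$. This is bounded in $H^{-1}(\Omega)$, because $N\sin N\vartheta$ is a unit directional derivative of $-\cos N\vartheta$. Since $v=BSf_J$, we obtain for large $N_0$

$$\int(\lambda-\lambda_J)^2\lambda\,d\mu_{f_J}=\|(B-\lambda_J)v\|_V^2\le C,\qquad \int\lambda\,d\mu_{f_J}=\|v\|_V^2\ge cN^2.$$

Therefore $\mu_{f_J}(J)\ge cN^2-C4^{j+1}\ge1$, once $N_0$ is fixed large enough.

Let $\tau$ and all $\tau_J$ be independent and uniformly distributed on $[-1,1]$, and put

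$$\xi=\tau+\sum_{j\ge1}\frac1{j!}\sum_{J\in\mathcal I_j}\tau_Jf_J.$$

Since $\|f_J\|_{C^n}\le C_n2^{(n+2)j}$, the values of $\xi$ lie in a compact subset of $C^\infty(\overline\Omega)$.

Each map $f\mapsto\mu_f(J)^{1/2}$ is a continuous seminorm, so $\mathcal G$ is a Borel set. Let $f=f_0+\xi$ and fix all the variables except $\tau_J$. By the triangle inequality, the values of $\tau_J$ for which the inequality in (15) fails form a set of diameter at most $2\cdot4^{-j}$. Hence it fails with probability at most $4^{-j}$. As $\sum_j2^j4^{-j}<\infty$, the Borel–Cantelli lemma gives (15) almost surely. Finally, $\Lambda(f)\ne0$ almost surely, because $\Lambda(1)\ne0$. □

**Proof of Theorem 1 (2).** Let $f\in\mathcal G$, let $k$ be large, and let $P$ be a minimizer in Proposition 1. Put $P_*=\max_{[0,1]}|P|$ and choose $j$ with $4k^2\le2^j<8k^2$.

By Markov's inequality, $|P|\ge P_*/2$ on an interval of $\mathcal I_j$ that contains a maximum point. Since $\int P^2d\mu\le\|u\|_X^2$, (15) gives $P_*\le2\|u\|_X\,4^jj!$. Thus Lemma 2 applies with $L=C\log k\log\log k$ and with $R$ from Proposition 3. We obtain

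$$E_k(f)^2\ge\tfrac14\,\mu([t/R,Rt])\ge c\,k^{-2\gamma}e^{-C\sqrt L}.\qquad□$$

**Examples.**

1. Every Lipschitz polygon has $\gamma=1/2$ or $\gamma=3/2$. A convex polygon has $\gamma=3/2$ exactly when no side is horizontal. For $f\in\mathcal G$, reaching a tolerance $\delta$ for all $\varepsilon$ takes $\delta^{-2+o(1)}$ steps on a square with horizontal sides, but only $\delta^{-2/3+o(1)}$ steps on a tilted square.

2. For even $m\ge4$, the domain $x^m+y^m<1$ has $\gamma=1/2+2/(m-1)$. These values $7/6,\,9/10,\dots$ decrease to the exponent of the limiting square.

3. Let $\Omega=\{x^2+(y-ax^3)^2<1\}$ with $a\ge0$. The upper boundary has slope $x\,(3ax\sqrt{1-x^2}-1)/\sqrt{1-x^2}$, and the lower boundary is its reflection in the origin. Hence $\gamma=\infty$ for $a<2/3$, $\gamma=5/6$ for $a=2/3$, and $\gamma=1/2$ for $a>2/3$.

## 4 The sublinear phase for an infinite exponent

We have $\gamma=\infty$ exactly when $\Omega$ is simple and its only critical points are two tips of order at most $2$. This includes every smooth convex domain whose boundary has positive curvature.

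### 4.1 The case of smooth and analytic data

**Theorem 2** *Let $\Omega$ be admissible with $\gamma=\infty$, and let $f\in C^\infty(\overline\Omega)$.*

*(1) There holds $E_k(f)=O(k^{-n})$ for every $n$.*

*(2) If the boundary arcs are real-analytic up to their end points and $f$ is real-analytic near $\overline\Omega$, then there are $C,c>0$ such that*

$$E_k(f)\le Ce^{-c\sqrt k}\qquad(k\ge1).$$

**Proof.** (1) We first show that $S$ maps $C^\infty(\overline\Omega)$ into itself. By (4), this needs checking only at a tip of order $2$. There we may take $y=t^2$ and $\{l,r\}=\{\varphi(t),\varphi(-t)\}$. Since $U$ is symmetric in $l$ and $r$, the function $Sf$ is smooth in $(x,t)$ and even in $t$. The operator $\partial_y=(2t)^{-1}\partial_t$ preserves this class of functions, so $Sf$ is smooth up to the tip.

If $v\in C^\infty(\overline\Omega)$ vanishes on $\partial\Omega$, then $v=BS(-\Delta v)$. Consequently, for every integer $s\ge1$,

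$$u\in D(B^{-s}),\qquad B^{-s}u=S(-\Delta S)^sf.$$

Take $P=F_n^{\,s}$ with $n=\lfloor k/s\rfloor+1$ in Proposition 1. By (7),

$$E_k(f)\le(s/k)^{2s}\,\|S(-\Delta S)^sf\|_X.\tag{16}$$

This proves (1).

(2) We estimate the right side of (16) on a shrinking family of complex domains. The functions $l+r$ and $lr$ are analytic on the closed interval $[y_-,y_+]$, since at a tip of order $2$ they are even analytic functions of $t$. They therefore extend holomorphically to a neighbourhood of this interval. There they determine $l(y),r(y)$ as the unordered roots of a quadratic equation.

Choose $\rho>0$ such that $f$ is bounded and holomorphic within distance $4\rho$ of $\overline\Omega$ in $\mathbb C^2$. Choose Lipschitz functions $\tilde l\le\tilde r$ on $[y_-,y_+]$ that differ from $l,r$ by less than $\rho/2$. For $y\in\mathbb C$, let $\hat y$ be the nearest point of $[y_-,y_+]$. Put

$$D_t=\big\{(x,y)\in\mathbb C^2:\ |y-\hat y|<t,\ \ \operatorname{dist}\big(x,[\tilde l(\hat y),\tilde r(\hat y)]\big)<\rho+t\big\}.$$

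These open sets contain $\overline\Omega$. By continuity of the roots, there is $t_0\in(0,\rho)$ such that, for $0<t\le t_0$, every nonempty $x$-section of $D_t$ contains $l(y)$ and $r(y)$. The function $f$ is bounded and holomorphic on $D_{t_0}$.

The sections are convex, so (4) defines $Sv$ on $D_t$ for every bounded holomorphic $v$ on $D_t$. By symmetry in $l$ and $r$, the function $Sv$ is single-valued and continuous. It is holomorphic where $l\ne r$, and hence everywhere by Riemann's removable singularity theorem.

Since $\tilde l,\tilde r$ are Lipschitz, the distance from $D_t$ to the complement of $D_{t'}$ is at least $c(t'-t)$ for $t<t'\le t_0$. Thus (4) and Cauchy's estimates give

$$\sup_{D_t}|Sv|\le C\sup_{D_t}|v|,\qquad \sup_{D_t}|\Delta v|\le\frac C{(t'-t)^2}\sup_{D_{t'}}|v|.$$

We pass from $t_0$ to $t_0/2$ in $s$ equal steps and then use $\|Sv\|_X\le C\sup_\Omega|v|$. The result is $\|S(-\Delta S)^sf\|_X\le C(C_1s)^{2s}$. By (16),

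$$E_k(f)\le C\,(C_1s^2/k)^{2s}.$$

For large $k$, the choice $s=\lfloor\sqrt{k/(eC_1)}\rfloor$ gives $E_k(f)\le Ce^{-2s}$. □

### 4.2 The case of the disc

**Theorem 3** *Let $\Omega$ be the unit disc. There are a function $f$, real-analytic near $\overline\Omega$, and a constant $C$ such that*

$$E_k(f)\ge e^{-C\sqrt k}\qquad(k\ge1).$$

On the disc the eigenvalues of $B$ correspond to roots of unity, and we interpolate at these. Let $W(z)=\prod(z-\zeta)$, where $\zeta$ runs over the roots of unity of order at most $N$. This product of cyclotomic polynomials was studied in [2]. Let $M(t)$ be the sum of the Möbius function over $n\le t$. We use the prime number theorem in the form $|M(t)|\le Ct/\log^3(2t)$ for $t\ge1$, see [11, Chapter 6].

**Lemma 4** *There is an absolute constant $C$ such that $\big|\log|W'(\zeta)|\big|\le CN$ at every zero $\zeta$ of $W$.*

**Proof.** Möbius inversion gives $W(z)=\prod_{d\le N}(z^d-1)^{M(N/d)}$. Let $\zeta$ have order $q$. It is a simple zero, so $\sum_{q\mid d}M(N/d)=1$. Therefore, with sums over $d\le N$,

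$$\log|W'(\zeta)|=\log N-\sum_{q\mid d}M(N/d)\log\frac Nd+\sum_{q\nmid d}M(N/d)\log|\zeta^d-1|.\tag{17}$$

Any $n\le q$ consecutive powers of $\zeta$ are distinct, and $4|b|/q\le|e^{2\pi ib/q}-1|\le2$ for $|b|\le q/2$. Hence the sum of $\big|\log|\zeta^d-1|\big|$ over these powers, omitting $\zeta^d=1$, is at most

$$n\log2+2\sum_{b=1}^n\log\frac qb\le Cn\log\frac{eq}n.$$

Let $1\le H\le N$. We apply this with $n=\lfloor H\rfloor$ if $H\le q$, and to whole periods if $H>q$. In both cases

$$\sum_{d\le H,\ q\nmid d}\big|\log|\zeta^d-1|\big|\le CH\log\frac{2N}H.$$

On the block $2^{-i-1}N<d\le2^{-i}N$ we have $|M(N/d)|\le C2^i(i+1)^{-3}$. So this block contributes at most $CN(i+1)^{-2}$ in absolute value to each sum in (17). Summation over $i\ge0$ completes the proof. □

**Proof of Theorem 3.** We use the known polynomial eigenfunctions on the disc [1], see also [7]. Let $\zeta=e^{2i\beta}$, with $0<\beta<\pi/2$, be a root of unity of order $q=q(\zeta)$. With the Chebyshev polynomial $\mathcal T_q$, consider

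$$\mathcal T_q(y\cos\beta+x\sin\beta)-\mathcal T_q(y\cos\beta-x\sin\beta).$$

This polynomial is not zero. At the boundary point $(\sin\vartheta,\cos\vartheta)$ it equals $\cos q(\vartheta-\beta)-\cos q(\vartheta+\beta)=0$. It satisfies $v_{xx}=\sin^2\!\beta\;\Delta v$. Hence it is an eigenfunction of $B$ with eigenvalue $\sin^2\beta=\lambda(\zeta)$, where

$$\lambda(z)=(2-z-z^{-1})/4.$$

Let $v_\zeta$ be this eigenfunction, normalized in $X$. The eigenvalues are distinct, so the $v_\zeta$ are orthonormal. Their $L^2$ norms are bounded. Expanding in Legendre polynomials on an inscribed square, we get $|v_\zeta|\le C_2^{\,q}$ for complex $x,y$ with $|x|,|y|\le2$.

For a large constant $A$, put

$$u=\sum_\zeta e^{-Aq(\zeta)}v_\zeta,\qquad f=-u_{xx}.$$

Then $f$ is analytic near $\overline\Omega$, $u=Sf$, and $\mu_f(\{\lambda(\zeta)\})=e^{-2Aq(\zeta)}$. Since $\lambda(\bar\zeta)=\lambda(\zeta)$, a minimizer $P$ in Proposition 1 satisfies

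$$|P(\lambda(\zeta))|\le e^{AN}E_k(f)\quad\text{at all zeros }\zeta\ne\pm1\text{ of }W.$$

The degree of $W$ is the sum of Euler's function up to $N$, so it lies between $cN^2$ and $N^2$. We can thus choose $N\le C\sqrt k$ with $\deg W\ge2k+3$.

The polynomial $Q(z)=(1+z)z^kP(\lambda(z))$ has degree at most $2k+1$. Hence the residues of $Q/W$ sum to zero, that is, $\sum Q(\zeta)/W'(\zeta)=0$. Since $Q(1)=2$ and $Q(-1)=0$, Lemma 4 gives

$$1\le\sum_{\zeta\ne\pm1}\Big|\frac{W'(1)}{W'(\zeta)}\Big|\,|P(\lambda(\zeta))|\le N^2e^{(2C+A)N}E_k(f).\qquad□$$

## 5 Conclusions

For the Laplace-preconditioned CGM applied to (1) with smooth data and zero initial guess, the rate that is uniform in $\varepsilon$ has been classified on admissible domains. Although all these problems have the same spectrum, the generic rate ranges from $k^{-1/2+o(1)}$ to faster than any power. A rotation or a small deformation of the domain can change it.

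Three points remain open. For finite $\gamma$ the exponent is exact, but the two bounds differ by a subpolynomial factor, and the lower one is proved for a prevalent set of data rather than for a given function such as $f=1$. The order $\sqrt k$ in the analytic case has been shown to be sharp only on the disc. Finally, the theorems concern the iteration in Sobolev space, and we have not proved that the upper estimates persist on a fixed finite element mesh.
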